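# Throughput-Optimality of In-Order Broadcast is Undecidable in Wireless Networks with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when in-order packet delivery reduces the broadcast capacity of a multihop wireless network. Sinha, Paschos, Li and Modiano showed that it never does on a directed acyclic graph (DAG), and that it can when the graph has a cycle. We show that no algorithm can identify the networks that lose throughput. The result holds for directed networks with integer link capacities, primary interference and no coding. It remains true when the broadcast capacity is given and two in-order packet classes are known to achieve it. Consequently, the in-order capacity has no effective description by a linear program. The main difficulty is that a policy may discard a vanishing fraction of its slots at no cost. We therefore construct networks in which every nearly lossless in-order schedule must simulate a Turing machine in spite of such slots. In the positive direction, we bound the loss due to a finite frame length under any activation constraints. The bound shows that the in-order capacity can be computed to any prescribed accuracy.

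## I. Introduction and Related Work

In a broadcast, every node of a network must obtain every packet generated at a source. A general policy has to remember which packets each node holds. If nodes accept packets only in order, one integer per node is enough.

Sinha, Paschos, Li and Modiano [1] used this reduction of the state to design a throughput-optimal policy for wireless DAGs. They expressed the capacity of a DAG as a linear program, solvable in polynomial time under primary interference. They also gave a wired network with a cycle on which every in-order policy is suboptimal. For general topologies they proposed dividing the traffic into several classes, each delivered in order along its own DAG.

Cycles do not always cause a loss: a bidirected path needs only its forward links. In this paper we ask *on which wireless networks in-order delivery is free*. The state is a vector of counters, and under primary interference the activations are matchings, so one might expect a criterion in terms of cuts and matchings. We show that no effective criterion exists.

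The proof starts from two nodes that can forward packets to each other. The difference of their packet counts is a signed counter. Under in-order delivery, a packet that is new to both nodes can enter only at a node that is not behind. A schedule that wastes no transmissions must therefore respect the sign of the counter. We use this effect both to store the state of a computation and to synchronize distant links.

Our contributions are as follows.

- We prove that it is undecidable whether the in-order capacity equals the broadcast capacity, for directed networks with integer capacities under primary interference (Theorem 1). Two classes suffice in all our instances, so it is also undecidable whether one class or two are needed.
- For arbitrary activation sets and $\nu$ receivers, we prove that the best frame of $T$ slots comes within $O(T^{-1/(\nu+1)})$ of the in-order capacity. The constant is explicit and depends on the network (Theorem 2).
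- We deduce that the in-order capacity cannot be effectively expressed by a linear program, and that a positive loss has no computable lower bound in terms of the input size (Corollary 1).

In the literature, the policy of [1] has been extended to time-varying DAGs [2], and multiclass in-order delivery has been developed further in [3]. We are not aware of earlier work on deciding whether a single class suffices. Undecidability is known for the stability of a *given* queueing policy [4] and for network coding [5]; see also the recent work on Gaussian networks [6]. Here there is no coding, the links are noiseless, and the throughput is optimized over all in-order policies.

The closest mathematical analogue is due to Daviaud, Guillon and Merlet [7]. They proved that the optimal growth rate of a product of max-plus matrices can be approximated but not computed exactly. Their result concerns freely specified matrices, whereas our transitions are all the matchings of a graph. Krishna et al. [8] proved undecidability of reachability for constant-rate systems with obstacles. Their construction, like ours, marks time by draining one variable into another, but it has a prescribed initial state and permits no violations. Our starting point is Hooper's theorem [9], together with the standard encoding of Turing machines by piecewise affine maps [10], [11].

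Section II describes the model, and Section III states the main theorem. Section IV converts a Turing machine into a program on counters, and Section V converts the program into a network. Section VI treats approximation, and Section VII concludes. The longer proofs are in the Appendix.

## II. The Wireless Network Model

We use the slotted model of [1]. A network consists of a finite directed graph $\mathcal G(V,E)$, positive integer link capacities $c_e$, a source $r$ and a set $\mathcal S$ of feasible activations. There is at least one receiver, and all nodes are reachable from $r$.

In each slot a policy activates a set of links from $\mathcal S$. An active link $e=(u,v)$ copies to $v$ at most $c_e$ packets that $u$ held at the start of the slot. Packets are not coded. Under *primary interference*, $\mathcal S$ consists of all sets of links with pairwise disjoint endpoints.

Packets arrive at $r$ according to an i.i.d. process of rate $\lambda$ and are numbered in order of arrival. The *broadcast capacity* $\lambda^*$ is the supremum of the rates $\lambda$ for which some policy delivers distinct packets to every node at rate $\lambda$, with probability one.

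**Constraint 1 (In-order delivery).** After each slot $t$, each node $v$ holds a set of packets of the form $\{1,\dots,R_v(t)\}$.

The *in-order capacity* $\lambda^*_{\rm in}$ is the same supremum over the policies that obey Constraint 1.

## III. In-Order Broadcast Capacity

### A. A description by frames

Suppose that the source holds all packets and the receivers initially hold none. Let $D(T)$ be the largest number of packets that an in-order schedule can deliver to all nodes in $T$ slots. This number can be found by exhaustive search.

**Lemma 1.** $\lambda^*_{\rm in}=\sup_T D(T)/T=\lim_{T\to\infty}D(T)/T$.

*Proof.* A schedule can be truncated to its first $D(T)$ packets and followed by a schedule for the next batch. Thus $D$ is superadditive, and the supremum is a limit. Every in-order policy satisfies $\min_vR_v(T)\le D(T)$. Conversely, broadcast up to $D(T)$ waiting packets in each frame of $T$ slots. This gives a single-server queue, which is rate stable when $\lambda T<D(T)$. ∎

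*Remark.* Without interference the question is elementary, because
$$\lambda^*_{\rm in}=\min_{\emptyset\ne U\subseteq V\setminus\{r\}}\ \max_{v\in U}\sum_{u\notin U}c_{uv}.$$
Indeed, a node that raises $\max_{v\in U}R_v$ must obtain all the packets beyond that maximum from outside $U$. Conversely, start from $r$ and repeatedly append the node with the largest capacity from the nodes already chosen. The forward links form a DAG that supports the stated rate by [1].

### B. The main result

A deterministic one-tape Turing machine is *immortal* if it runs forever from some configuration. That configuration may have any state and infinitely many nonblank symbols. Hooper [9] proved that immortality is undecidable.

**Theorem 1.** *From a Turing machine $M$ one can compute an integer $\lambda_0$ and a network with integer capacities and primary interference such that:*

1. *$\lambda^*=\lambda_0$, and every smaller rate is supported by two packet classes, each delivered in order along a fixed DAG;*
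2. *$\lambda^*_{\rm in}=\lambda_0$ if and only if $M$ is immortal.*

*Hence it is undecidable whether $\lambda^*_{\rm in}=\lambda^*$ under primary interference, even when $\lambda^*$ is given.*

The next two sections prove this theorem.

## IV. From Machines to Counter Programs

### A. A recurrence for frequencies

We first express a computation as a sequence of probability vectors. Each vector will record how often various actions are taken during one phase of a schedule.

The vectors are indexed by *labels* $\ell\in\{\pm1,\dots,\pm d\}$. Given matrices $A,B$ with one column per label, and a set $I\subseteq\{1,\dots,d\}$, a *trajectory* is a sequence of probability vectors satisfying
$$A\mu_k=B\mu_{k+1},\qquad \mu_k(i)\,\mu_k(-i)=0\quad(i\in I).\tag{1}$$

**Lemma 2.** *From $M$ one can compute $d$, $I$, an injection $i\mapsto i'$ from $I$ into $\{1,\dots,d\}\setminus I$, and matrices $A,B$ of positive integers with the following properties. We have $A\mathbf 1=B\mathbf 1$, and row $0$ of each matrix consists of ones. Moreover:*

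1. *If there are arbitrarily long trajectories, then $M$ is immortal.*
2. *If $M$ is immortal, then for every $h$ there are rational trajectories $(\mu_k)_{k=0}^h$ and $(\bar\mu_k)_{k=0}^h$ with $\mu_k+\bar\mu_k=\mathbf 1/d$. Both satisfy the relation $\mu_{k+1}(\pm i')=\mu_k(\pm i)$ for $i\in I$.*

*Proof.* See Appendix A.

The complementary trajectory $\bar\mu$ is needed because the network will prescribe the long-run frequency of every action.

### B. Counter programs

A *counter* is a real variable. An *operation* $(x,\sigma,\delta)$ consists of a counter $x$, a sign $\sigma$ and a nonzero integer $\delta$. It adds $\sigma\delta$ to $x$, and it is *legal* if $\sigma x\ge0$ both before and after. We call it a *fill* if $\delta>0$ and a *drain* if $\delta<0$. Its *amount* is $|\delta|$.

A *rule* is a set of operations on distinct counters. It is legal when all its operations are legal. A *program* is a finite list of rules, which may be applied in any order.

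Our program has counters $x_{j,0},x_{j,1}$ for each row $j$ of $A$, and $y_{i,0},y_{i,1}$ for each $i\in I$. Second subscripts are read modulo 2. Put $\sigma_0=\sigma_1=+$ and $\sigma_2=\sigma_3=-$, with subscripts read modulo 4. For each *type* $\phi\in\mathbb Z_4$ and each label $\ell$, the rule $(\phi,\ell)$ contains:

- the fill $(x_{j,\phi},\sigma_\phi,A_{j\ell})$ and the drain $(x_{j,\phi-1},\sigma_{\phi-1},-B_{j\ell})$, for every row $j$;
- the fill $(y_{i,\phi},\pm,1)$, if $\ell=\pm i$ with $i\in I$;
- the drain $(y_{i,\phi-1},\pm,-1)$, if $\ell=\pm i'$ with $i\in I$.

The two counters of row 0 act as a clock. The other $x$-counters enforce the linear equations in (1), and the $y$-counters enforce the product conditions.

The program is *balanced* in the following sense. For each counter $x$ there is an integer $H_x>0$ such that, for either sign, the fills of $x$ in all rules have total amount $H_x$, and so do the drains. For $x_{j,\phi}$ this number is the $j$th row sum of $A$. For $y_{i,\phi}$ it is 2.

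A *legal run* is a finite sequence of legal rule applications from any initial counter values. A *$C$-faulty run* starts with all counters at zero. Each of its steps is either a legal rule or a *fault*, which changes every counter arbitrarily by at most $C$.

**Lemma 3.**

1. *If $M$ is immortal, then for every $\epsilon>0$ there are $n\ge1$ and two legal runs with integer counter values that together use each rule exactly $n$ times. Their initial and final counter vectors have total $\ell_1$-norm at most $\epsilon n$.*
2. *If, for some $C$, there are nonempty $C$-faulty runs with an arbitrarily small fraction of faults, then $M$ is immortal.*

*Proof.* See Appendix B.

## V. From Counter Programs to Wireless Networks

The network has a *core*, which stores the counters, and an *auxiliary part*, which forces the operations of a rule to occur together. No link leads from the auxiliary part to the core. All capacities will be rational multiples of a parameter $\Lambda$.

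### A. The core

The core contains $r$ and two nodes $x^+,x^-$ for each counter $x$. Put $\kappa_x=\Lambda/(2H_x)$, and call $\kappa_x$ packets a *unit* of $x$. The value of the counter is represented by
$$(R_{x^+}-R_{x^-})/\kappa_x.\tag{2}$$

Each operation $(x,\sigma,\delta)$ of each rule has its own relay node $w$, with two links:
$$r\to w\to x^\sigma\quad\text{for a fill},\qquad x^\sigma\to w\to x^{-\sigma}\quad\text{for a drain}.$$
The first is the *loading link*, of capacity $\kappa_x$. The second is the *working link*, of capacity $|\delta|\kappa_x$.

We form a list $P_1,\dots,P_m$ of sets of core links, called *patterns*. For each rule, the list contains the set of its working links. For each loading link of counter $x$, it contains $2H_x$ copies of the set consisting of that link alone. Copies count as different patterns. Note that $m\ge8$.

Every pattern is an *induced* matching of the core: no other core link joins two of its endpoints. This holds because every core link meets a relay, and a rule acts on each counter at most once.

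Every link $e$ of the network will have an integer *weight* $g_e$, its intended number of activations per $2m$ slots. The weight of a core link is the number of patterns containing it.

### B. The auxiliary part

**Shadows.** Each core node $v$, including $r$, has a shadow node $\hat v$ and a link $v\to\hat v$. This link has weight $2m-m_v$, where $m_v\le m$ is the number of patterns covering $v$.

**Ties.** A tie of weight $g$ from $u$ to $v$ has two new nodes $p,q$ and one of two forms:
$$u\to p\to q\leftarrow v\quad(\textit{plain}),\qquad u\to p\to q\to v\quad(\textit{feeding}).$$
Its first and last links have weight $g$, and its middle link has weight $2m-g$. In a perfect matching, a tie is either *on*, with its first and last links active, or *off*, with its middle link active.

**Wires.** List the links of a pattern as $(u_1,v_1),\dots,(u_t,v_t)$. The pattern has one wire from $\hat v_i$ to $\hat u_{i+1}$ for each $i$, with indices modulo $t$. A wire is a chain of ties, specified below.

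**Locks.** Every two wires of different patterns share a lock of their own. A lock consists of two new nodes $a,b$, links $a\to b$ and $b\to a$ of weight 1, and a plain tie from $a$ to $b$ of weight $2m-4$. One of the two wires enters at $a$ and leaves from $b$. The other enters at $b$ and leaves from $a$.

Fix a total order on the locks, and let each wire visit its locks in that order. The ties of a wire all have weight 1. A feeding tie joins its initial shadow to its entrance at the first lock. Further feeding ties join its exit at each lock to its entrance at the next. A plain tie joins its last exit to its final shadow. If the two nodes of each lock are identified, the auxiliary part becomes acyclic.

Finally, every link into an auxiliary node $v$ has capacity $\Lambda/\sum_{e\text{ into }v}g_e$. In particular, links into lock nodes have capacity $\Lambda/2$. Choose $\Lambda$ so that all capacities are even integers and
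$$\lambda_0=\Lambda/(2m)$$
is an integer.

### C. The intended activations

Call the two nodes of a counter, or of a lock, a *pair*. The *entry links* of a counter are the working links of its fills. The entry links of a lock are the last links of its two incoming feeding ties. Other links into a pair carry only packets that the pair already holds.

The construction and the balance of the program give
$$\sum_{e\ni v}g_e=2m,\qquad \sum_{e\text{ into }v}c_eg_e=\Lambda\ \ (v\ne r),\qquad \sum_{e\text{ entry link}}c_eg_e=\Lambda,\tag{3}$$
where the last identity holds for each pair.

In the *idle matching*, all shadow links are active, all ties of wires are off, and the tie within each lock is on. For each pattern $P_i$ we modify it in two ways.

- To obtain $\boldsymbol s_i$, activate $P_i$ and deactivate the shadow links at its endpoints. Turn on all ties of its wires, and turn off the tie within each lock that these wires visit.
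- To obtain $\boldsymbol s_i'$, turn off the ties within those same locks. In each of them, activate the link from the wire's entrance to its exit.

Both are perfect matchings. Each link $e$ belongs to exactly $g_e$ of the $2m$ matchings $\boldsymbol s_i,\boldsymbol s_i'$.

### D. Capacity of the network

**Lemma 4.** *We have $\lambda^*=\lambda_0$, and two in-order classes on fixed DAGs support every smaller rate.*

*Proof.* In a feeding tie of weight $g$, the nodes $p$ and $q$ each have one incoming link. At rate $\lambda$ these links need fractions $\lambda g/\Lambda$ and $\lambda(2m-g)/\Lambda$ of the slots. They share the node $p$, so $\lambda\le\lambda_0$.

For achievability, repeat a round consisting of the $2m$ matchings above. Class $\sigma$ uses the working links of the operations of sign $\sigma$. In each lock, class $+$ uses the entry link into $a$ and the link $a\to b$, while class $-$ uses the entry link into $b$ and the link $b\to a$. The capacity of every other link is divided equally.

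Each class then uses a DAG that offers every receiver $\Lambda/2$ packets per round. The node in position $j$ of a topological order can receive the $i$th batch of $\Lambda/2$ packets, in order, during round $i+j$. Each class therefore supports every rate below $\lambda_0/2$. ∎

**Lemma 5.** *If $\lambda^*_{\rm in}=\lambda_0$, then for some $C$ the program has nonempty $C$-faulty runs with an arbitrarily small fraction of faults.*

*Proof.* See Appendix C.

**Lemma 6.** *If $M$ is immortal, then $\lambda^*_{\rm in}=\lambda_0$.*

*Proof.* See Appendix D.

*Proof of Theorem 1.* All the constructions are effective. Part 1 is Lemma 4. Part 2 follows from Lemmas 3, 5 and 6. Hooper's theorem gives the last assertion. ∎

## VI. Approximating the In-Order Capacity

Lemma 1 gives computable lower bounds that converge to $\lambda^*_{\rm in}$, but it does not say when they are accurate. The next theorem does. It allows any activation set.

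**Theorem 2.** *Consider a network with $\nu$ receivers, each of total incoming capacity at most $c$. For all positive integers $k$ and $T$,*
$$0\le\lambda^*_{\rm in}-\frac{D(T)}T\le\frac{2\nu^2c}{k}+\frac{1+c\,[(\nu+3)(k+1)]^\nu}{T}.$$
*In particular, the difference is $O(T^{-1/(\nu+1)})$ for a fixed network, and an algorithm can compute $\lambda^*_{\rm in}$ to any given additive accuracy.*

*Proof.* See Appendix E.

**Corollary 1.** *For networks with integer capacities under primary interference:*

1. *No algorithm converts each network into a rational linear program with value $\lambda^*_{\rm in}$. The same holds for first-order formulas over the ordered field of reals, with integer coefficients, that define $\lambda^*_{\rm in}$.*
2. *There is no computable $f:\mathbb N\to\mathbb N_{>0}$ such that every network of description length $L$ has either $\lambda^*_{\rm in}=\lambda^*$ or $\lambda^*-\lambda^*_{\rm in}\ge1/f(L)$.*

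*Proof.* Either would decide whether $\lambda^*_{\rm in}=\lambda_0$ in Theorem 1. In the first case, use linear programming or Tarski's decision procedure for the reals. In the second, apply Theorem 2 with accuracy $1/(3f(L))$. ∎

## VII. Conclusion

In-order delivery simplifies the state of a broadcast network, but with cycles and primary interference its exact effect on throughput is undecidable. The in-order capacity can still be approximated to any accuracy. Our instances are large, their capacities are unequal, and they have no geometric structure. We leave open whether undecidability persists for unit capacities, for planar graphs, or for a fixed number of nodes.

## Appendix

### A. Proof of Lemma 2

*Affine maps.* We recall the standard encoding [10], [11]. Let the tape alphabet be $\{0,\dots,\tau-1\}$, and put $\psi_a(y)=(2a+y)/(2\tau)$. The intervals $J_a=\psi_a([0,1])$ are disjoint. Encode a half-tape $a_1a_2\cdots$ by the point $\lim_t\psi_{a_1}\cdots\psi_{a_t}(0)$. A configuration is then a point $(\xi,y,y')$, where $\xi$ is the number of the state and the head scans the first symbol of the right half-tape $y'$.

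For each nonhalting state–symbol pair $(\xi,b)$ and each symbol $a$, take the rectangle $\{\xi\}\times J_a\times J_b$. Suppose that the instruction writes $b'$ and enters state $\xi'$. On this rectangle, a right move or a left move is respectively the rational affine map with value
$$(\xi',\psi_{b'}y,\psi_b^{-1}y')\qquad\text{or}\qquad(\xi',\psi_a^{-1}y,\psi_a\psi_{b'}\psi_b^{-1}y').$$
Denote the rectangles by $U_j$ and their maps by $F_j$.

An immortal configuration gives an infinite orbit within $\bigcup_jU_j$. For the converse, decode $y\in J_a$ as $a$ followed by the decoding of $\psi_a^{-1}y$, and decode any other point of $[0,1]$ as $00\cdots$. Each $F_j$ acts on decodings as one step of $M$. Thus an infinite orbit gives an immortal configuration.

*Linear equations.* We use the usual convex-hull formulation of a choice among polytopes. Introduce variables $\chi_j\in\{0,1\}$, and $\omega_{j,Z}\in[0,1]$ for each corner $Z$ of $U_j$. Infinite orbits exist exactly when the following system has a solution for all $k\ge0$:
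$$\sum_j\chi_j(k)=1,\qquad \sum_Z\omega_{j,Z}(k)=\chi_j(k),\qquad \sum_{j,Z}\omega_{j,Z}(k)F_j(Z)=\sum_{j,Z}\omega_{j,Z}(k+1)Z.$$

Introduce $z_1\in\{-1,1\}$ with $z_1(k+1)=z_1(k)$. Replace the constant 1 by $z_1$. Replace each old variable by $(z_1+z_i)/2$ for a new variable $z_i\in[-1,1]$, and require $z_i\in\{-1,1\}$ if the old variable was binary. Let $I$ index the variables restricted to $\{-1,1\}$, including $z_1$. For each $i\in I$, add a variable $z_{i'}\in[-1,1]$ and the equation $z_{i'}(k+1)=z_i(k)$. Let $d$ be the total number of variables.

The new system is homogeneous, so its solutions are closed under negation. Its solutions with $z_1=1$ project onto the solutions of the old system. Hence it has an infinite solution if and only if $M$ is immortal.

*Probability vectors.* Put
$$\mu_k(\pm i)=\frac{1\pm z_i(k)}{2d}.\tag{4}$$
Substitute $z_i(k)=d(\mu_k(i)-\mu_k(-i))$ in the equations, and add the equations $\mu_k(i)+\mu_k(-i)=\mu_k(1)+\mu_k(-1)$. After clearing denominators, each equation reads $\alpha\cdot\mu_k=\alpha'\cdot\mu_{k+1}$, where $\alpha$ and $\alpha'$ are integer vectors with entry sum zero.

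Adding a large integer to all entries of $\alpha$ and $\alpha'$ does not change the equation for probability vectors. The resulting positive vectors, together with a row of ones, form $A$ and $B$. By (4), infinite trajectories correspond to infinite solutions $z$.

Arbitrarily long trajectories yield an infinite one by compactness, which proves part 1. For part 2, take the terms $z(0),\dots,z(h)$ of an infinite solution and fix their coordinates in $I$. The remaining constraints define a nonempty rational polytope. Choose a rational point $z$ in it, and apply (4) to $z$ and to $-z$. ∎

### B. Proof of Lemma 3

*Part 1.* Let $h$ be a multiple of 4, and take the trajectories of Lemma 2. Choose $N$ so that all $N\mu_k$ and $N\bar\mu_k$ are integral. Start with
$$x_{j,0}=N(A\mu_0)_j,\qquad y_{i,0}=N(\mu_0(i)-\mu_0(-i)),$$
and with all other counters at zero. In phase $k=1,\dots,h$, apply each rule $(k\bmod4,\ell)$ exactly $N\mu_k(\ell)$ times.

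By Lemma 2, each phase drains the counters of one parity exactly to zero. It fills those of the other parity from zero, using only one sign for each counter. The run is therefore legal. Construct a second run from $\bar\mu$ in the same way.

Together the runs use each rule $n=hN/(4d)$ times. Their initial and final values are $O(N)$, with a constant independent of $h$. It suffices to take $h$ large.

*Part 2.* We find a long stretch with few faults, show that the clock divides it into equal phases, and extract a trajectory. Fix $h\ge5$, and take a sequence of $C$-faulty runs whose fraction of faults tends to zero.

**Choosing a stretch.** Call $|x_{0,0}|+|x_{0,1}|$ the *radius*. Legal rules preserve the radius and require it to be at least 1. Each run thus contains a fault, and the number $n$ of rule steps tends to infinity. There are $o(n)$ faults, so the radius is $o(n)$ throughout.

Divide a run into consecutive windows. A window begins just before a rule step and contains $\lceil hN\rceil$ rule steps, where $N$ is the radius at its beginning. The final incomplete window contains $o(n)$ rule steps. Hence, in some complete window, the ratio of faults to rule steps tends to zero.

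Multiply the counter values in this window by an integer $K$, and replace each step by $K$ copies. Legality is preserved, because each counter moves monotonically during these copies. Letting $K$ grow, we obtain stretches with initial radius $N\to\infty$, between $hN$ and $(h+1)N$ rule steps, and $o(N)$ faults. Their radius stays at $N+o(N)$.

**The clock.** A rule of type $\phi$ can be applied only in the quadrant
$$\sigma_\phi x_{0,\phi}\ge0,\qquad \sigma_{\phi-1}x_{0,\phi-1}\ge0.$$
On this quadrant define
$$\theta=\phi+\frac{|x_{0,\phi}|}{|x_{0,0}|+|x_{0,1}|}\pmod4.$$
The definitions agree on the boundaries between quadrants. A rule increases $\theta$ by the reciprocal of the radius, and a fault changes it by $O(1/N)$. Lifting $\theta$ to the real line, we get
$$\theta=\theta_0+t/N+o(1)$$
after $t$ rule steps, uniformly in $t$, where $\theta_0\in[0,4)$.

Choose $\eta\to0$ larger than this error. Let *phase $k$* consist of the rule steps applied when $k+\eta\le\theta_0+t/N\le k+1-\eta$, and the faults among them. All its rules have type $k\bmod4$.

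There are at least $h-1$ consecutive complete phases. Each has $N-o(N)$ rule steps, and consecutive phases are separated by $o(N)$ steps. Pass to a subsequence on which the phase indices are fixed and the label frequencies in phase $k$ converge to a probability vector $\mu_k$.

**The equations.** Suppose that phases $k-1,\dots,k+2$ are complete, and consider $X=\sigma_kx_{j,k}$. All entries of $A$ and $B$ are positive, so every rule acts on this counter.

The last rule of phase $k-1$ drains it with sign $\sigma_{k-2}=-\sigma_k$ and leaves $X\le0$. The first rule of phase $k$ requires $X\ge0$. Thus $X=o(N)$ at the beginning of phase $k$.

Likewise, the last rule of phase $k+1$ leaves $X\ge0$, and the first rule of phase $k+2$ requires $X\le0$. Thus $X=o(N)$ at the end of phase $k+1$. Between these two times, $X$ changes by
$$N(A\mu_k-B\mu_{k+1})_j+o(N).$$
It follows that $A\mu_k=B\mu_{k+1}$.

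**The product conditions.** During phase $k$, rules act on $y_{i,k}$ only by fills. A legal fill increases its positive part or its negative part by 1 and leaves the other part unchanged. At the end of the phase, these parts are at least $N\mu_k(i)-o(N)$ and $N\mu_k(-i)-o(N)$, respectively. One of them is zero, so $\mu_k(i)\mu_k(-i)=0$.

We have found a trajectory with at least $h-3$ terms. Since $h$ was arbitrary, Lemma 2 shows that $M$ is immortal. ∎

### C. Proof of Lemma 5

By Lemma 1, there are in-order schedules of $T\to\infty$ slots that deliver $\lambda_0T-o(T)$ packets to every node. We determine their link frequencies, show that almost every slot has the intended form, and then read off a faulty run.

**Step 1: link frequencies.** Along any subsequence on which the activation frequencies converge, let $\beta_e$ be $2m$ times the limiting frequency of $e$. Then
$$\sum_{e\ni v}\beta_e\le2m,\qquad \sum_{e\text{ into }v}c_e\beta_e\ge\Lambda\ \ (v\ne r),\qquad \sum_{e\text{ entry link}}c_e\beta_e\ge\Lambda.$$
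We call these the node, reception and entry constraints. Comparing them with (3), we show that $\beta=g$.

1. If $e$ is the only link into its head, then $\beta_e\ge g_e$. This covers loading links, shadow links, first links of ties and middle links of feeding ties.
2. Let $e$ be a working link or the last link of a feeding tie. All other links at its tail are covered by item 1, so the node constraint gives $\beta_e\le g_e$. The reception constraints at counter nodes and the entry constraints at locks then force equality.
3. The reception constraints at a lock now give $\beta_e\ge g_e$ for $a\to b$ and $b\to a$.
4. In a plain tie, the node constraint at $p$ gives $\beta_e\le g_e$ for the middle link. The reception constraint at $q$ then gives $\beta_e\ge g_e$ for the last link.

Thus $\beta_e\ge g_e$ for all links except possibly the middle links of plain ties. Every link outside this exceptional set has an endpoint that meets no exceptional link, and the node constraint there forces equality. Item 4 and the reception constraints then give equality for the exceptional links too.

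Consequently, each link $e$ is active in $g_eT/(2m)+o(T)$ slots.

**Step 2: good slots.** We claim that all but $o(T)$ slots have the following four properties.

- (a) The activation is a perfect matching.
- (b) Every active link $e$ delivers $c_e$ new packets to its head.
- (c) In each pair, the larger packet count increases by the total capacity of the active entry links.
- (d) At each lock, a wire's entry link is active if and only if its outgoing link is active.

By Step 1 and (3), every node is covered in $T-o(T)$ slots, which gives (a).

The total capacity offered to each receiver is $\lambda_0T+o(T)$, and so is the total capacity offered by the entry links of each pair. In every slot, the increments in (b) and (c) are at most the capacity offered. Each failure wastes at least one packet. Since every node receives $\lambda_0T-o(T)$ packets, there are only $o(T)$ failures.

Now consider a slot satisfying (a)–(c). The two entry links of a lock cannot both be active. Each node would gain at most $\Lambda/2$ packets, so the larger count would also grow by at most $\Lambda/2$, whereas (c) requires $\Lambda$.

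Suppose that the entry link into $a$ is active. Node $b$ must be covered. It cannot use its own entry link, and it cannot use a link to or from $a$. It cannot use the tie within the lock either, since that tie would also occupy $a$. Hence it uses the outgoing link of the wire that entered at $a$. The same argument applies with $a$ and $b$ exchanged.

This proves one implication in (d). The two links in (d) are each active in $T/(2m)+o(T)$ slots, so the reverse implication fails only $o(T)$ times. Call a slot *good* if it satisfies (a)–(d).

**Step 3: patterns.** In a good slot, the ties of a wire are all on or all off, by (a) and (d). Wires of different patterns share a lock, so they cannot both be on.

A core node $v$ is covered by a core link exactly when its shadow link is inactive. This happens exactly when a wire at $\hat v$ is on.

Suppose that some core link is active. The wires that are on belong to one pattern $P$. All active core links therefore join endpoints of $P$, and they belong to $P$ because $P$ is induced. If $(u_i,v_i)\in P$ is active, then the wire from $\hat v_i$ to $\hat u_{i+1}$ is on, and so $(u_{i+1},v_{i+1})$ is active. Thus the active core links are exactly $P$.

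**Step 4: legality.** Read the counters from (2). A good slot leaves them unchanged unless its pattern is a rule. In that case (b) shows that each operation has its prescribed effect.

For a fill $(x,\sigma,\delta)$, property (c) implies $R_{x^\sigma}\ge R_{x^{-\sigma}}$ before the slot. For a drain through relay $w$, we have $R_{x^{-\sigma}}\le R_w\le R_{x^\sigma}$ after the slot. In both cases the operation is legal.

Delete the good slots that leave the counters unchanged, and regard all slots that are not good as faults. A fault changes each counter by at most a constant depending on the network. There are $o(T)$ faults and, by Step 1, at least $T/(2m)-o(T)$ rule steps. ∎

### D. Proof of Lemma 6

Fix $\epsilon>0$, and take $n$ and the two runs from part 1 of Lemma 3. We build a periodic schedule with a saturated source. Constants in $O(\cdot)$ depend only on the network.

**The core.** In each period, do the following for each of the two runs.

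1. Move the counters from zero to the initial values of the run. Use working links of fills, sending one unit per slot.
2. Execute the run, activating the pattern of one rule per slot.
3. Return the counters to zero. Use working links of drains, sending one unit per slot.

Items 1 and 3 take at most $\epsilon n$ slots per period.

Before each use of a working link, insert loading slots, each carrying one unit, until its relay has just the packets needed. For a fill, the source has these packets. For a drain, node $x^\sigma$ has them, because the drain is legal.

In each period, both nodes of counter $x$ gain $G_x$ units, where $G_x$ is the total amount filled. Balance gives
$$2H_xn\le G_x\le2H_xn+\epsilon n.$$
After each use, a relay has the same packet count as the head of its working link. Every relay is used in every period. Hence, from the second period on, each loading link of $x$ is used exactly $G_x$ times per period.

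Such a period has $mn+O(\epsilon n)$ slots, and we can designate $n$ distinct slots for each pattern $P_i$. Every core receiver gains at least $2H_xn\kappa_x=n\Lambda$ packets per period.

**The auxiliary part.** Replace each slot designated for $P_i$ by the two slots $\boldsymbol s_i,\boldsymbol s_i'$. This leaves the core transmissions unchanged, and the period now has $2mn+O(\epsilon n)$ slots. Each auxiliary link $e$ is active $ng_e$ times per period.

Treat the two nodes of a lock as one node, so that the auxiliary part is acyclic. Let each auxiliary node remain idle until all its in-neighbors have completed a period in which they gained at least $n\Lambda$ packets. From then on, let it use its incoming links at full capacity.

By (3), it gains exactly $n\Lambda$ packets per period. Inductively, its in-neighbors hold all these packets when the period begins. Within a lock, $\boldsymbol s_i$ delivers the next $\Lambda/2$ packets to one node, and $\boldsymbol s_i'$ copies them to the other. So both nodes receive in order.

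Every receiver thus has rate at least $\Lambda/(2m+O(\epsilon))$. Let $\epsilon\to0$, and apply Lemmas 1 and 4. ∎

### E. Proof of Theorem 2

We show that a long schedule can be scaled down with little loss. The induction separates nodes into groups whose packet counts are far apart.

**Real-valued schedules.** Allow the receiver counts to be arbitrary real numbers, with $R_r=+\infty$. In a slot, each interval $(R_v(t),R_v(t+1)]$ is divided into half-open pieces of length at most 1. Each piece is assigned to an active link $(u,v)$, with at most $c_{uv}$ pieces per link. The *availability condition* requires the right endpoint of the piece to be at most $R_u(t)$.

Ordinary in-order schedules have this form. Conversely, each piece contains at most one integer. Rounding down a real-valued schedule that starts at zero therefore gives an ordinary one.

Let $\pi$ be an ordered partition of the receivers into blocks. In a *$\pi$-schedule*, links from later blocks to earlier ones carry nothing, and links from earlier blocks to later ones are exempt from the availability condition. With one block, this is the previous definition.

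Write $R\xrightarrow{T}R'$ if a $\pi$-schedule of at most $T$ slots leads from $R$ to a state that is at least $R'$ in every coordinate. This relation is preserved when a vector that is constant on blocks is added to both sides. It is also preserved when $R$ is increased to $\tilde R$: follow the states $\max(\tilde R,R(t))$. In particular, schedules can be concatenated, and errors that are multiples of $\mathbf 1$ add up.

Put
$$\epsilon_j=2j\nu c/k,\qquad L_j=c\,[(\nu+3)(k+1)]^j.$$

**Claim.** *Let $\pi$ have $\nu+1-j$ blocks, where $1\le j\le\nu$. If $R\xrightarrow{T}R'$ for an integer $T$, then for all $\gamma\in[0,1]$,*
$$\gamma R\xrightarrow{\gamma T}\gamma R'-(\epsilon_j\gamma T+L_j)\mathbf 1.\tag{5}$$

We use induction on $j$. Fix a schedule $R(0),\dots,R(T)$, and let $\Delta(t)$ be the largest difference between two counts in the same block. Divide time into consecutive intervals. An interval starting at $t$ has length
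$$\ell=\max\{1,\lfloor\Delta(t)/(\nu c)\rfloor\},$$
except that the last may be shorter. For all but the last interval, $\Delta(t)\le2\nu c\ell$.

*Scaling one interval.* We show that each interval satisfies (5) with the constants $\epsilon_{j-1},L_{j-1}$. If $\ell=1$, use the empty schedule, whose error is at most $c=L_0$. This covers all intervals when $j=1$.

If $\ell>1$, then $\Delta(t)\ge\nu c\ell$. Some block therefore splits into an upper and a lower part separated by a gap of at least $c\ell$. During the interval, no lower node passes the initial count of an upper node. Hence links from the lower part to the upper part carry nothing.

Apply the induction hypothesis to the refined partition, with the upper part first. The scaled schedule lasts at most $\gamma\ell$ slots and starts with a gap of at least $c\gamma\ell$. Its transmissions from the upper part to the lower part thus satisfy the availability condition. So it is also a $\pi$-schedule.

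*Cutting the schedule.* Number the intervals other than the last. Some residue class modulo $k$ has total length at most $T/k$. Let $t_1<\dots<t_p$ be the starting times of the intervals in that class. Then
$$\sum_i\Delta(t_i)\le2\nu cT/k.\tag{6}$$
These times cut the schedule into stretches of at most $k+1$ intervals. By concatenation, each stretch satisfies (5) with the constants $\epsilon_{j-1}$ and $(k+1)L_{j-1}$. If $p=0$, the claim follows.

Otherwise, obtain $Z_i$ from $R(t_i)$ by replacing each count with the minimum in its block. For $1\le i<p$, put
$$T_i=t_{i+1}-t_i,\qquad W_i=Z_{i+1}-Z_i-\Delta(t_i)\mathbf 1.$$
Since $Z_i\le R(t_i)\le Z_i+\Delta(t_i)\mathbf 1$, we have $0\xrightarrow{T_i}W_i$. Moreover, for every $\alpha\ge0$,
$$0\xrightarrow{\alpha T_i}\alpha W_i-\big(\epsilon_{j-1}\alpha T_i+(k+1)L_{j-1}\big)\mathbf 1.\tag{7}$$
For $\alpha\le1$, scale the stretch. For larger $\alpha$, first use $\lfloor\alpha\rfloor$ unscaled copies. This is possible because $W_i$ is constant on blocks.

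*Reassembling.* By Carathéodory's theorem for cones, $\gamma\sum_{i<p}(W_i,T_i)$ is a nonnegative combination of at most $\nu+1$ of the vectors $(W_i,T_i)\in\mathbb R^{\nu+1}$. Concatenate the corresponding schedules (7). Precede them by the scaled first stretch and follow them by the scaled last stretch. The total length is at most $\gamma T$, and
$$R(t_1)\ge Z_1,\qquad Z_1+\sum_{i<p}W_i\ge R(t_p)-\sum_{i\le p}\Delta(t_i)\mathbf 1.$$
By (6), the total error is at most
$$\epsilon_{j-1}\gamma T+2\nu c\gamma T/k+(\nu+3)(k+1)L_{j-1}=\epsilon_j\gamma T+L_j.$$
This proves the claim.

Finally, take one block and a schedule attaining $D(T')$, where $T'\ge T$. Apply the claim with $\gamma=T/T'$ and round down. We obtain
$$D(T)\ge T\,\frac{D(T')}{T'}-\epsilon_\nu T-L_\nu-1.$$
Letting $T'\to\infty$ and using Lemma 1 gives the stated inequality. The choice $k=\lceil T^{1/(\nu+1)}\rceil$ gives the convergence rate. For a prescribed accuracy, choose $k$ and then $T$ to make the bound small enough, and compute $D(T)$ by exhaustive search. ∎
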